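# Knightian Robustness of Multi-Parameter Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *Knightian* player knows only a set $K$ containing his valuation. Chiesa, Micali, and Zhu showed that, in a single-parameter domain, every weakly dominant-strategy truthful mechanism confines his undominated reports to $[\inf K,\sup K]$.

We extend this theorem to any number of parameters. Suppose that there are finitely many allocations, that the valuations form a polyhedron, and that the weakly dominant-strategy truthful mechanism is a lottery over deterministic truthful mechanisms that break ties consistently. If $K$ fixes each parameter to within $\delta$, then undominated reports leave the range of each parameter by at most $\kappa\delta$. The constant $\kappa$ is an explicit condition number of the domain. It is $0$ for one parameter, and optimal when the valuations fill the whole space or the nonnegative orthant. None of the assumptions on allocations, valuations, randomization, and ties can be dropped.

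As an application, when a path is bought from players owning up to $m$ arcs each, the VCG mechanism can lose $m^{(1/2+o(1))m}\delta$ in social welfare. This is tight for networks of size polynomial in $m$.

# 1 Introduction

In [CMZ14a], Chiesa, Micali, and Zhu prove a robustness theorem covering all weakly dominant-strategy truthful mechanisms, provided that each valuation is a single number. For several parameters, the results we know of on the undominated strategies of such mechanisms treat one mechanism at a time. In the multi-unit Vickrey auction, the undominated reports are those whose marginal values all stay in their candidate ranges [CMZ15]. In unrestricted combinatorial auctions of $m$ goods, the VCG mechanism can lose $(2^m-3)\delta$ in welfare [CMZ14b]. (See also [Zhu12, CMZ14c]; we claim no novelty for VCG on that domain.)

In this paper we give a multi-parameter theorem for a whole class of mechanisms. What matters is the set $D$ of *directions* in which a player can move his allocation by changing his report. We prove four results.

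1. In a weakly dominant-strategy truthful mechanism that is monotone along $D$, the undominated reports lie in an explicit hull of the candidate set. For finite $D$ and polyhedral domains, this gives an error linear in $\delta$. With one parameter we recover the theorem of [CMZ14a], with equality in place of inclusion.
2. The hull is exact: a single mechanism attains it for all candidate sets.
3. In path auctions, an application considered in [CMZ14a], ownership of $m$ arcs can amplify uncertainty by a factor $m^{(1/2+o(1))m}$. For spanning trees, with lexicographic tie-breaking, the factor is at most linear in $m$.
4. Robustness can fail for mechanisms that are only truthful in expectation, for infinitely many allocations, for non-polyhedral domains, and for VCG with inconsistent tie-breaking.

**Borrowed ideas.** Dominating a report by moving it toward $K$ comes from [CMZ14a, CMZ15], and testing a report against two competing allocations is used in [CMZ14b]. Our monotonicity condition combines the strong monotonicity of [LMN03] with the demand types of [BK19], which classify valuations by the directions in which demand changes. Our description by corners is analogous to a theorem on least squares in [BT90]. The condition number is Skeel's [Ske79], and the lower bound for paths uses the matrices of [AV97].

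# 2 Model

Let $\mathcal A$ be the set of allocations. Each player $i$ has a public *feature map* $\phi_i:\mathcal A\to\mathbb R^{d_i}$ with bounded image $X_i$, and a nonempty closed convex set of valuations $\Theta_i\subseteq\mathbb R^{d_i}$. With valuation $\theta_i$, his utility for allocation $A$ at price $P_i\in\mathbb R$ is $\theta_i\cdot\phi_i(A)-P_i$. Lotteries are evaluated in expectation.

The domains of [CMZ14a] have $X_i=\{0,1\}$. Additive valuations have $X_i=\{0,1\}^d$. Unit-demand and unrestricted valuations have $X_i=\{0,e_1,\dots,e_d\}$, where the $e_j$ are the unit vectors.

When one player is under discussion we drop his index and write $w$ for his opponents' reports. The $j$-th coordinate of $v$ is $v(j)$. We call $X$ *full* if $X-X$ spans $\mathbb R^d$.

## 2.1 Knightian Valuation Uncertainty

We use the information model of [CMZ14a].

**Definition 2.1.** *A player knows only a nonempty* candidate set *$K\subseteq\Theta$ containing his valuation. For $a\in\mathbb R^d$, let*
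$$K^\perp(a)=\inf_{\theta\in K}a\cdot\theta,\qquad K^\top(a)=\sup_{\theta\in K}a\cdot\theta .$$
*The set $K$ is* $\delta$-approximate *if $K^\top(e_j)-K^\perp(e_j)\le\delta$ for all $j$.*

Note that $K^\perp(-a)=-K^\top(a)$.

## 2.2 Social Welfare, Mechanisms, and Knightian Dominance

**Social welfare.** For a profile $\theta$, let $\mathrm{SW}(\theta,A)=\sum_i\theta_i\cdot\phi_i(A)$ and $\mathrm{MSW}(\theta)=\sup_A\mathrm{SW}(\theta,A)$.

**Mechanisms.** All our mechanisms are direct. When the player reports $z\in\Theta$, let $f(z,w)$ be his expected feature vector and $p(z,w)$ his expected price. Both are finite and Borel in $z$. His utility under valuation $\theta$ is
$$U(\theta;z,w)=\theta\cdot f(z,w)-p(z,w).$$

A mechanism is *dominant-strategy truthful* (DST) if $U(\theta;\theta,w)\ge U(\theta;z,w)$ for all players and all $\theta,z,w$. It is *weakly DST* if, in addition, for each $z\ne\theta$ some $w$ makes the inequality strict. We call this extra requirement *strictness*.

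The VCG mechanism chooses an allocation $A$ of maximum reported welfare, and its prices give $U(\theta;z,w)=\mathrm{SW}((\theta,w),A)-h(w)$. The choice of $h$ will not matter.

**Undominated strategies.** A mixed strategy $\sigma$, that is, a Borel probability measure on $\Theta$, *dominates* a report $v$ if
$$\mathbb E_{z\sim\sigma}U(\theta;z,w)\ge U(\theta;v,w)\qquad\text{for all }\theta\in K\text{ and all }w, \tag{2.1}$$
and at least one of these inequalities is strict. The set of reports that nothing dominates is $\mathsf{UD}(K)$.

## 2.3 Directions and Hulls

A *direction set* is a set $D\subseteq\mathbb R^d\setminus\{0\}$ that spans $\mathbb R^d$ and satisfies $D=-D$. For full $X$, an example is $D_X=(X-X)\setminus\{0\}$.

**Definition 2.2.** *A mechanism is* $D$-monotone *for a player if, for all $v,z,w$, the vector $f(z,w)-f(v,w)$ is a finite, possibly empty, nonnegative combination of vectors $a\in D$ with $a\cdot(z-v)>0$.*

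*A deterministic DST mechanism is* consistent *for him if $f(z,w)\ne f(v,w)$ implies $(f(z,w)-f(v,w))\cdot(z-v)>0$.*

Consistency is strong monotonicity in the sense of [LMN03], and it restricts only tie-breaking. Indeed, adding two truthfulness inequalities gives
$$(f(z,w)-f(v,w))\cdot(z-v)\ge0, \tag{2.2}$$
with equality only if both $v$ and $z$ are indifferent between the two outcomes. So consistency holds whenever the player's ties are resolved by an order that does not depend on his own report.

**Definition 2.3.** *Given $D$ and $K$, a report $z\in\Theta$* corrects *$v\in\Theta$ if, for all $a\in D$,*
$$a\cdot z>a\cdot v\ \Longrightarrow\ a\cdot z\le K^\perp(a).$$
*The* hull *$H_D(K)$ is the set of $v\in\Theta$ that no $z\neq v$ corrects.*

Now let $D$ be finite. We call $\Theta$ a *$D$-polyhedron* if $\Theta=\{z: a\cdot z\le\gamma_a\ \forall a\in D\}$ for some $\gamma_a\in\mathbb R\cup\{+\infty\}$. A *basis* is an invertible matrix $B$ whose rows $b_1,\dots,b_d$ lie in $D$. For bounded $K$, the *corner* $v_B$ is the solution of
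$$b_r\cdot v_B=K^\top(b_r)\qquad(r=1,\dots,d).$$
Finally, let
$$\chi(D)=\max_{B,\,j}\sum_{r=1}^d|(B^{-1})_{jr}|\,\|b_r\|_1,\qquad \kappa(D)=\frac{\chi(D)-1}{2}.$$
Thus $\chi(D)$ is the largest Skeel condition number of a basis.

# 3 Results

## 3.1 Robustness

> **Theorem 1.** *Let $M$ be weakly DST, and $D$-monotone for a player with candidate set $K$.*
>
> *(a) We have $\overline{\operatorname{conv}}\,K\subseteq\mathsf{UD}(K)\subseteq H_D(K)$.*
>
> *(b) Suppose that $D$ is finite, $\Theta$ is a $D$-polyhedron, and $K$ is $\delta$-approximate. Then $H_D(K)$ lies in the convex hull of the corners, and every $v\in H_D(K)$ satisfies*
> $$K^\perp(e_j)-\kappa(D)\,\delta\ \le\ v(j)\ \le\ K^\top(e_j)+\kappa(D)\,\delta\qquad\text{for all }j.$$

**Discussion.** Part (b) is purely geometric and does not involve $M$. The following lemma supplies mechanisms to which the theorem applies.

**Lemma 3.1.** *Let $D$ be a finite direction set. Each of the following is $D$-monotone for the player:*

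1. *any DST mechanism, possibly randomized, if $d=1$;*
2. *any consistent mechanism, if $D\supseteq (X-X)\setminus\{0\}$; this includes VCG on a finite $\mathcal A$ with ties broken by a fixed order;*
3. *any lottery, with report-independent probabilities, over $D$-monotone mechanisms;*
4. *VCG with lexicographic tie-breaking, if $\mathcal A$ is the vertex set of a polytope in $\prod_k\mathbb R^{d_k}$, each $\phi_k$ is the projection on block $k$, and $D$ contains the nonzero projections of the polytope's edge vectors on the player's block.*

For $d=1$ and $D=\{\pm1\}$, both outer sets in Theorem 1(a) equal $[\inf K,\sup K]$. So every weakly DST mechanism has $\mathsf{UD}(K)=[\inf K,\sup K]$, which contains the theorem of [CMZ14a].

For any finite $X$ and any polyhedron $\Theta$, let $D$ consist of the nonzero differences of $X$ and the normals of the inequalities defining $\Theta$, with both signs. (Add the $\pm e_j$ if these vectors do not span.) Then the single constant $\kappa(D)$ serves for *every* weakly DST lottery over consistent mechanisms.

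An important case is $T_d=\{\pm e_j\}\cup\{e_j-e_l:j\ne l\}$, for which
$$\kappa(T_d)=d-1 .$$
To see this, put $e_0=0$. The bases are then the oriented spanning trees on $\{0,\dots,d\}$, and $e_j$ is the signed sum of the rows along the tree path from $0$ to $j$. The first of these rows has $\ell_1$-norm $1$ and the others have norm $2$. Hence $\chi(T_d)=2d-1$.

Closeness of reports gives a welfare guarantee. For VCG, this does not require strictness.

**Corollary 1.** *Suppose that, for every player $i$, the set $D_i$ is finite, $M$ is $D_i$-monotone, $\Theta_i$ is a $D_i$-polyhedron, $\kappa(D_i)\le\kappa$, and $K_i$ is $\delta$-approximate. Suppose also that either*

- *$M$ is weakly DST and, for some $\rho\in[0,1]$, satisfies $\mathbb E\,\mathrm{SW}(v,M(v))\ge\rho\,\mathrm{MSW}(v)$ for all $v$; or*
- *$M$ is VCG on a finite $\mathcal A$ with ties broken by a fixed order, and $\rho=1$.*

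*Let $R=\sup_A\sum_i\|\phi_i(A)\|_1$. Then, for all $\theta\in\prod_iK_i$ and all undominated profiles $v$,*
$$\mathbb E\,\mathrm{SW}(\theta,M(v))\ge\rho\,\mathrm{MSW}(\theta)-(1+\rho)(\kappa+1)R\,\delta .$$

Taking $\kappa=0$ gives the public-good and path bounds of [CMZ14a]. Here are two multi-parameter examples.

- *Combinatorial auctions.* With $n$ players, $m$ goods, and all monotone valuations, we have $d=2^m-1$ and $\Theta$ is a $T_d$-polyhedron. Every $\rho$-approximate weakly DST lottery over consistent mechanisms keeps its guarantee, up to an additive $2(2^m-1)\min\{n,m\}\delta$.
- *Spanning trees.* Suppose a basis of a rank-$r$ matroid, such as a spanning tree, is bought from players who each own at most $m$ elements and have arbitrary nonnegative additive costs. Every edge vector of a matroid basis polytope has the form $e_j-e_l$ [GGMS87]. By Lemma 3.1(4), lexicographic VCG loses at most $2mr\delta$.

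**Proof of Theorem 1.** We isolate two claims that will be used again.

**Claim 3.2.** *Let $M$ be DST and $D$-monotone. Suppose that $v\in\mathsf{UD}(K)$ and that $z$ corrects $v$. Then $f(y,w)=f(v,w)$ for all $w$ and all $y=v+s(z-v)$ with $0<s<1$.*

*Proof.* Fix $w$ and write $f(y,w)-f(v,w)=\sum_a\lambda_aa$, where $\lambda_a\ge0$ and $a\cdot(y-v)>0$. Each such $a$ has $a\cdot z>a\cdot y>a\cdot v$. Since $z$ corrects $v$, it follows that $a\cdot\theta\ge a\cdot z>a\cdot y$ for all $\theta\in K$. Now
$$U(\theta;y,w)-U(\theta;v,w)=\big[U(y;y,w)-U(y;v,w)\big]+\sum_a\lambda_a\,a\cdot(\theta-y).$$
The bracket is nonnegative by truthfulness. The sum is nonnegative, and it is positive if $f(y,w)\neq f(v,w)$. If that happened for any $w$, then $y$ would dominate $v$. □

**Claim 3.3.** *Suppose that, for every $\sigma$ satisfying (2.1), each $z_0\in\Theta\setminus\{v\}$ has a $\sigma$-null neighborhood in $\Theta$. Then $v\in\mathsf{UD}(K)$.*

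*Proof.* Countably many of these neighborhoods cover $\Theta\setminus\{v\}$. So $\sigma$ is the point mass at $v$, and no inequality in (2.1) is strict. □

*The upper inclusion in (a).* Suppose that $z\ne v$ corrects $v\in\mathsf{UD}(K)$, and let $y=(v+z)/2$. By Claim 3.2, $y$ and $v$ give the same feature vector for every $w$. By truthfulness they also give the same price. This contradicts strictness.

*The lower inclusion in (a).* Let $v\in\overline{\operatorname{conv}}\,K$, and let $\sigma$ satisfy (2.1). Since $f$ is bounded, (2.1) and truthfulness make the expected price under $\sigma$ finite. Both sides of (2.1) are therefore affine in $\theta$, and the inequality extends to $\theta=v$. By truthfulness, each set
$$L_w=\{z\in\Theta:U(v;z,w)<U(v;v,w)\}$$
is then $\sigma$-null.

Take $z_0\neq v$ and let $y=(v+z_0)/2$. By strictness, $y\in L_w$ for some $w$. Define
$$u(z)=U(z;z,w),\qquad g(z)=u(v)+u(z)-2u\big(\tfrac{v+z}2\big).$$
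The function $u$ is a maximum of affine functions with bounded slopes, so $g$ is continuous on $\Theta$. We have $g(z_0)>0$, because
$$u(v)+u(z_0)>U(v;y,w)+U(z_0;y,w)=2u(y).$$
On the other hand, if $z\notin L_w$, then $g(z)\le 0$, because
$$u(v)+u(z)=U(v;z,w)+U(z;z,w)=2U\big(\tfrac{v+z}2;z,w\big)\le2u\big(\tfrac{v+z}2\big).$$
So $\{g>0\}\subseteq L_w$ is a null neighborhood of $z_0$, and Claim 3.3 applies.

*The corners in (b).* Let $v\in H_D(K)$ and $P=\{a\in D:a\cdot v\le K^\top(a)\}$. We first show that the cone generated by $P$ is all of $\mathbb R^d$.

If not, there is $q\ne0$ with $a\cdot q\ge0$ for all $a\in P$. Any $a\in D$ with $a\cdot q>0$ then has $-a\notin P$, which means $a\cdot v<K^\perp(a)$. Since $D$ is finite, for small $\varepsilon>0$ the point $z=v+\varepsilon q$ satisfies $a\cdot z\le K^\perp(a)\le\gamma_a$ for all such $a$. For the remaining $a\in D$ we have $a\cdot z\le a\cdot v\le\gamma_a$. So $z\in\Theta$ and $z$ corrects $v$, a contradiction.

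By Carathéodory's theorem for cones, any $\ell\in\mathbb R^d$ can thus be written as $\sum_r\lambda_rb_r$ with $\lambda_r\ge0$ and linearly independent $b_r\in P$. Extend these vectors to a basis $B$. Then
$$\ell\cdot v\le\sum_r\lambda_rK^\top(b_r)=\ell\cdot v_B .$$
No hyperplane strictly separates $v$ from the finitely many corners, so $v$ lies in their convex hull.

*The bounds in (b).* It suffices to prove them for a corner $v_B$. Let $c(l)$ be the midpoint of $[K^\perp(e_l),K^\top(e_l)]$, and let $h_l\le\delta/2$ be its half-length. Then
$$|b_r\cdot(v_B-c)|=|K^\top(b_r)-b_r\cdot c|\le\sum_l|B_{rl}|\,h_l .$$
Let $N=|B^{-1}|\,|B|$, with absolute values taken entrywise. The display gives $|v_B(j)-c(j)|\le\sum_lN_{jl}h_l$. Since $N-I$ has nonnegative entries,
$$|v_B(j)-c(j)|-h_j\le\sum_l(N-I)_{jl}\,h_l\le\frac\delta2\Big(\sum_lN_{jl}-1\Big)\le\kappa(D)\,\delta. \qquad\blacksquare$$

**Proof of Lemma 3.1.** Item 1 follows from (2.2).

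The first statement of item 2 is immediate. For VCG, let $A$ and $A'$ be chosen at $(v,w)$ and $(z,w)$. If (2.2) is an equality, then the difference between their reported welfares is the same at both profiles. It must be zero, and the fixed order forces $A=A'$.

Item 3 holds because the cone generated by $\{a\in D:a\cdot(z-v)>0\}$ is closed and convex.

For item 4, define $A,A'$ as above, and let $c=(v,w)$ and $q=(z-v,0)$. Choose a linear functional $\ell$ that ranks the vertices in the tie-breaking order. For small $\varepsilon>0$, the functional $c+\varepsilon\ell$ takes distinct values on the vertices and is maximized at $A$, while $c+\varepsilon\ell+q$ is maximized only at $A'$.

As $s$ runs over $[0,1]$, the maximizer of $c+\varepsilon\ell+sq$ is therefore unique except at finitely many $s$. At an exceptional $s$, let $F$ be the optimal face. The maximizers just before and just after $s$ are vertices of $F$, and the later one is the unique maximizer of $q$ on $F$. It can be reached from the earlier one along edges that strictly increase $q$.

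Hence $A'-A$ is a sum of edge vectors having positive inner product with $q$. Their projections $a$ on the player's block satisfy $a\cdot(z-v)>0$, as required. ∎

**Proof of Corollary 1.** In the first case, Theorem 1 gives $\|v_i-\theta_i\|_\infty\le(\kappa+1)\delta$. So $|\mathrm{SW}(v,A)-\mathrm{SW}(\theta,A)|\le(\kappa+1)R\delta$ for all $A$, and the bound follows.

For the second case, we first show that every report $v$ is corrected by some $z\in H_D(K)$. The reports correcting $v$ form the nonempty compact set
$$C=\big\{z\in\Theta: a\cdot z\le\max\{a\cdot v,K^\perp(a)\}\ \ \forall a\in D\big\}.$$
Let $z$ minimize $\Phi(z)=\sum_{a\in D}\max\{K^\perp(a)-a\cdot z,0\}$ over $C$. Suppose that $z'\ne z$ corrects $z$. Then $z'\in C$. Each term with $a\cdot z'>a\cdot z$ is strictly smaller at $z'$, and there is at least one such term. Each term with $a\cdot z'<a\cdot z$ vanishes at $z'$, since the condition for $-a$ gives $a\cdot z'\ge K^\top(a)$. So $\Phi(z')<\Phi(z)$, a contradiction. Hence $z\in H_D(K)$.

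Now fix $\eta>0$. By Claim 3.2 and Theorem 1(b), each player $i$ has a report $y_i$ with $\|y_i-\theta_i\|_\infty\le(\kappa+1)\delta+\eta$ that gives him the same features as $v_i$ against all opposing reports.

Replace $v_i$ by $y_i$, one player at a time. Two allocations with equal $\phi_i$ are ranked in the same way whatever $i$ reports, so the chosen allocation never changes. Apply the estimate of the first case to $y$, and let $\eta\to0$. ∎

## 3.2 Tightness

> **Theorem 2.** *Fix $X$ and $\Theta$ for player 1, and a direction set $D\subseteq X-X$.*
>
> *(a) There is a three-player weakly DST mechanism, deterministic, consistent and $D$-monotone for player 1, in which $\mathsf{UD}(K)=H_D(K)$ for every $K$.*
>
> *(b) If $X$ is finite and $D=D_X$, one may take VCG on $\mathcal A=X$, with ties broken by a fixed order and two opponents with unrestricted valuations.*
>
> *(c) If $D$ is finite and $\Theta$ is $\mathbb R^d$ or $\mathbb R^d_{\ge0}$, then for every $\delta>0$ there are a cube $K$ of side $\delta$ and a coordinate $j$ for which points of $H_D(K)$ attain both bounds of Theorem 1(b).*

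**Discussion.** With several parameters, undominated reports can really leave the candidate ranges. For instance, let $X=\{0,e_1,e_2\}$, $\Theta=\mathbb R^2_{\geq0}$, and $K=[10,11]^2$. The rows $e_1$ and $e_2-e_1$ give the corner $(11,12)$, which is undominated in the mechanism of part (b).

**Proof.** Say that a DST mechanism *tests* $D$ if the following holds. For all $a\in D$, all $v,\theta\in\Theta$, and all $\tau>\max\{a\cdot v,a\cdot\theta\}$, there is a $w$ against which the report $v$ is optimal for valuation $\theta$, while every report $z$ with $a\cdot z>\tau$ is strictly worse.

**Claim 3.4.** *A mechanism that tests $D$ satisfies strictness for the player, and has $H_D(K)\subseteq\mathsf{UD}(K)$ for all $K$.*

*Proof.* Given $z\ne\theta$, choose $a\in D$ and $\tau$ with $a\cdot z>\tau>a\cdot\theta$. The test with $v=\theta$ gives strictness.

Now let $v\in H_D(K)$, let $\sigma$ satisfy (2.1), and let $z_0\neq v$. Since $z_0$ does not correct $v$, there are $a\in D$ and $\tau$ with $a\cdot z_0>\tau>\max\{a\cdot v,K^\perp(a)\}$. Choose $\theta\in K$ with $a\cdot\theta<\tau$. Applied to this $\theta$ and the corresponding $w$, inequality (2.1) forces $\sigma\{z:a\cdot z>\tau\}=0$. Claim 3.3 applies. □

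*Part (a).* Let $\mathcal A=X\times\{2,3\}$. Players 2 and 3 compete for a separate good in a second-price auction, which is weakly DST for them. Fix a surjection from $\mathbb R_{\ge0}$ onto the triples $(x,y,\tau)$ with $x,y\in X$, $x-y\in D$, and $\tau\in\mathbb R$. The bid of player 2 selects a triple.

On report $z$, player 1 receives $x$ at price $\tau$ if $(x-y)\cdot z>\tau$, and $y$ at price $0$ otherwise. This rule is DST, consistent, and $D$-monotone, and it tests $D$. Claim 3.4 and Theorem 1(a) give the result.

*Part (b).* Each opponent may have any valuation $X\to\mathbb R$ vanishing at a fixed $x_0\in X$. Let $a=x-y$. Up to a constant, the opponents' total report can be $0$ at $y$, $-\tau$ at $x$, and $-L$ elsewhere. For large $L$, the allocation $y$ is the unique welfare maximizer under both $v$ and $\theta$. It is not chosen when $a\cdot z>\tau$. So VCG tests $D$.

Strictness also holds for each opponent. If he misreports his value for some $x$, the other opponent can make $x$ and $x_0$ the only contenders, with the threshold between the true and the reported value. Now apply Lemma 3.1(2), Claim 3.4, and Theorem 1(a).

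*Part (c).* We use the following observation.

**Claim 3.5.** *If $b\in D$, $K^\perp(b)\le b\cdot v\le K^\top(b)$, and $z$ corrects $v$, then $b\cdot z=b\cdot v$. In particular, if $v\in\Theta$ satisfies these inequalities for $d$ linearly independent $b\in D$, then $v\in H_D(K)$.*

*Proof.* If $b\cdot z>b\cdot v$, then $b\cdot z\le K^\perp(b)\le b\cdot v$, which is absurd. The same argument applies to $-b$. □

Choose $B$ and $j$ attaining $\chi(D)$. After changing the signs of some rows of $B$, we may assume that row $j$ of $B^{-1}$ is nonnegative. For $K=c+[-\delta/2,\delta/2]^d$ we have $K^\top(b)=b\cdot c+\frac\delta2\|b\|_1$. Hence
$$v_{\pm B}(j)=c(j)\pm\tfrac\delta2\chi(D)=c(j)\pm\big(\tfrac\delta2+\kappa(D)\delta\big).$$
If the coordinates of $c$ are large, then $K$ and both corners lie in $\Theta$. Both corners belong to $H_D(K)$ by Claim 3.5. ∎

## 3.3 Buying a Path

Consider the purchase of an $s$–$t$ path in a directed network [NR01], where a player may own several arcs. His parameters are their costs, so $\Theta=\mathbb R^d_{\ge0}$. His feature vector is $-\mathbf 1_S$, where $S$ is the set of his arcs that are bought. Let $D_m=\{-1,0,1\}^m\setminus\{0\}$ and $\kappa_m=\kappa(D_m)$.

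> **Theorem 3.** *We have $\kappa_m=m^{(1/2+o(1))m}$. For VCG with ties broken by any fixed order, $\delta$-approximate candidate sets with $\delta>0$, and undominated reports, the following hold.*
>
> *(a) In a network with $E$ arcs and at most $m$ arcs per player, the welfare loss is at most $2(\kappa_m+1)E\delta$.*
>
> *(b) There is a network with $O(m^2)$ arcs in which VCG is weakly DST and the welfare loss can be at least $\kappa_m\delta$. One player owns $m$ arcs, and every other player owns one arc and knows its cost exactly.*

**Discussion.** For $m=1$, part (a) is the bound $2E\delta$ of [CMZ14a]. Part (b) shows that a single uncertain owner of several arcs can make the loss superexponential in $m$, although all costs are additive. Corollary 1 shows that this does not happen for spanning trees under lexicographic tie-breaking.

**Proof.** A basis $B$ of $D_m$ has $|\det B|\ge1$. By Cramer's rule and Hadamard's inequality, the entries of $B^{-1}$ are at most $m^{(m-1)/2}$ in absolute value. So $\chi(D_m)\le m^{(m+3)/2}$. For the other direction we use the following theorem of Alon and Vũ [AV97]:

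> The largest absolute value of an entry of the inverse of an invertible $m\times m$ matrix with entries in $\{0,1\}$ is $m^{(1/2+o(1))m}$.

Every such matrix is a basis of $D_m$, and its rows have $\ell_1$-norm at least $1$. This proves the estimate for $\kappa_m$. Part (a) follows from Lemma 3.1(2) and Corollary 1, since $\kappa_m$ is nondecreasing in $m$ (pad a basis with a unit vector).

*The network.* Player 1 owns the arcs $\alpha_j\to\beta_j$ for $j=1,\dots,m$. The other arcs, called *connectors*, are
$$s\to t,\qquad s\to\alpha_j,\qquad\beta_j\to t,\qquad\beta_j\to\alpha_l\quad(j<l).$$
Each connector has its own owner. For each $S\subseteq\{1,\dots,m\}$, exactly one path $P_S$ uses precisely the arcs of player 1 indexed by $S$. Thus $D_X=D_m$. If $S$ and $T$ are distinct and disjoint, then $P_S$ and $P_T$ share no arc or inner vertex, and every other path uses a connector outside $P_S\cup P_T$.

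*VCG tests $D_m$.* Write $a=\mathbf 1_T-\mathbf 1_S$ with $S,T$ disjoint, and let $\tau>\max\{a\cdot v,a\cdot\theta\}$. Let the connectors of $P_S$ report a total of $\max\{\tau,0\}$, those of $P_T$ a total of $\max\{-\tau,0\}$, and all others a large $L$.

When player 1 reports $z$, the cost of $P_T$ minus that of $P_S$ is $a\cdot z-\tau$. So $P_T$ is the unique cheapest path under both $v$ and $\theta$, and it is not chosen when $a\cdot z>\tau$. By Claim 3.4, strictness holds for player 1, and $H_{D_m}(K)\subseteq\mathsf{UD}(K)$.

*Strictness for connectors.* Given a connector, choose $S\neq\varnothing$ such that one of $P_\varnothing$ and $P_S$ contains it. Let player 1 and the other connectors of that path report $0$. Let the second path have total cost strictly between the connector's true and reported costs, and let all remaining connectors report $L$. The misreport then selects a strictly worse path.

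*The loss.* By Theorem 2(c), there are a cube $K$ of side $\delta$, an index $j$, and a report $v\in H_{D_m}(K)$ with $v(j)=K^\perp(e_j)-\kappa_m\delta$. Give cost $0$ to the two connectors of $P_{\{j\}}$, cost $v(j)+\delta$ to the arc $s\to t$, and cost $L$ to all other connectors. Their owners know these costs and report them, which is undominated.

VCG buys $P_{\{j\}}$. Its true cost may be $K^\top(e_j)=v(j)+(\kappa_m+1)\delta$, which exceeds the cost of $s\to t$ by $\kappa_m\delta$. ∎

## 3.4 The Limits of Robustness

> **Theorem 4.** *In each of the following cases there is a weakly DST mechanism with the stated behavior for player 1.*
>
> *(a) Randomization. Let $d\ge2$, let $X$ be full, and let $\Theta$ be arbitrary. Some randomized mechanism has $\mathsf{UD}(K)=\Theta$ for every $K$ not contained in a line.*
>
> *(b) Infinitely many allocations. Let $d\ge2$, let $X$ be full and infinite, and let $\Theta=\mathbb R^d$. Some consistent mechanism has $\mathsf{UD}(K)$ unbounded for every $K$ with nonempty interior.*
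>
> *(c) Non-polyhedral domains. For $X=\{0,1\}^3$ and a suitable compact convex $\Theta$, some consistent mechanism has, for every $\delta\in(0,1)$, a $\delta$-approximate $K$ with an undominated report at distance at least $1/2$ from $K$.*
>
> *(d) Ties. With two goods and two additive players, VCG with a suitable deterministic tie-breaking rule leaves every report $(1,r)$, $r\ge0$, undominated for $K=[1,1+\delta]^2$ and every $\delta>0$.*

**Discussion.** Together, Theorems 1 and 4 classify the domains with $\Theta=\mathbb R^d$ and full $X$. Call a mechanism *robust* for a player if his undominated reports are within $O(\delta)$ of $K$ for every $\delta$-approximate $K$. Quantifying over all opponents' domains, we obtain the following.

- All weakly DST mechanisms are robust for him if and only if $d=1$.
- All consistent weakly DST mechanisms are robust for him if and only if $d=1$ or $X$ is finite.

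**Proof.** *Part (a).* The set $\operatorname{conv}X$ contains a ball of some radius $r>0$, and each of its points is the mean of a lottery over $X$. Apply Theorem 2(a) to $\operatorname{conv}X$, with $D$ the sphere of radius $r$ about the origin, and implement each outcome by such a lottery. It remains to show that $H_D(K)=\Theta$.

Suppose that $z\ne v$ corrects $v$, and let $q=z-v$. Then $a\cdot(\theta-z)\ge0$ for all $\theta\in K$ and all $a\in\mathbb R^d$ with $a\cdot q>0$. For $b$ orthogonal to $q$, take $a=q+\lambda b$ and let $\lambda\to\pm\infty$. This gives $b\cdot(\theta-z)=0$. So $K$ lies in the line $z+\mathbb Rq$, contrary to assumption.

*Part (b).* Use Theorem 2(a) with $D=D_X$. This set contains infinitely many pairwise nonparallel vectors. Otherwise, finitely many lines through one point of $X$ would cover $X$, and one of them would contain infinitely many points of $X$. A point of $X$ off that line would then see these points in infinitely many directions.

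By compactness of the sphere, for every $\varepsilon>0$ there are linearly independent unit vectors $b_1,b_2$, parallel to members of $D$, with $\|b_1-b_2\|_2\le\varepsilon$. Extend them to a linearly independent family $b_1,\dots,b_d$ of such unit vectors.

Let $K$ contain the closed ball of radius $r>0$ about $c$. Define $v$ by $b_1\cdot(v-c)=r$ and $b_k\cdot(v-c)=0$ for $k\ge2$. By Claim 3.5, $v\in H_D(K)$. Moreover $r=(b_1-b_2)\cdot(v-c)$, so $\|v-c\|_2\ge r/\varepsilon$.

*Part (c).* Let $\Theta$ be the convex hull of the circle $\{(\cos\psi,\sin\psi,0)\}$ and the point $o=(1,0,1)$. Use Theorem 2(a) with $D=\{\pm e_1,\pm e_2,\pm e_3\}$. The set $K=(1-\frac\delta2)o+\frac\delta2\Theta$ has coordinate ranges $[1-\delta,1]$, $[-\frac\delta2,\frac\delta2]$, and $[1-\frac\delta2,1]$.

For small $\psi>0$, the first two coordinates of $v=(\cos\psi,\sin\psi,0)$ lie in their ranges. By Claim 3.5, any $z$ correcting $v$ shares these two coordinates. But $(\cos\psi,\sin\psi)$ is an extreme point of the unit disc other than $(1,0)$, so $v$ is the only point of $\Theta$ that projects to it. Thus $v\in H_D(K)$, and its distance from $K$ is at least $1-\delta/2$.

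*Part (d).* Here valuations lie in $\mathbb R^2_{\ge0}$ and VCG runs two second-price auctions, so it is weakly DST under any tie-breaking rule. Let $z$ and $w$ be the reports of players 1 and 2. Award a tie on good 1 to player 1 exactly when $z(2)=w(2)\sin^2w(2)$. Award ties on good 2 to player 2.

Let $v=(1,r)$, and let $\sigma$ satisfy (2.1). Fix $w(2)>\max\{r,1\}$ with $w(2)\sin^2w(2)=r$. We use only candidates with $\theta(2)=1$. For them, winning good 2 is a loss, and $v$ does not win it.

First take $\theta=(1,1)$. For every $w(1)\neq1$, the report $v$ is optimal, and any $z$ with $z(1)$ strictly on the other side of $w(1)$ from $1$ is strictly worse. Hence $z(1)=1$ almost surely under $\sigma$.

Next take $\theta=(1+\delta,1)$ and $w(1)=1$. The report $v$ wins the tie and earns $\delta$. Any report $(1,r')$ with $r'\ne r$ loses the tie and earns at most $0$. So $\sigma$ is the point mass at $v$, and $v$ is undominated. ∎
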